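\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BNA}{\textsf{BNA}}
\newcommand{\DRM}{\textsf{DRM}}
\newcommand{\HPD}{\textsf{HPD}}

\begin{document}

\title{Scheduling Coflows of Fork--Join Jobs:\\ Conditional Log-Squared Hardness and a\\ Matching Quasi-Polynomial Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-stage job in a data center is a directed acyclic graph (DAG) of coflows, each of which must wait for its predecessors. We ask how well such jobs can be scheduled on an $m\times m$ switch when each has at most $\mu$ coflows. We prove that no quasi-polynomial-time algorithm has approximation ratio $(\log m)^{2-\epsilon}$, for any $\epsilon>0$, unless NP has randomized quasi-polynomial-time algorithms. This holds already for the makespan of one fork--join job with unit flows. If 3SAT needs randomized time $2^{n^{\Omega(1)}}$, the bound sharpens to $\Omega(\log m\log\mu/\log\log\mu)$, on instances with $\log m=\Theta(\log^p\mu)$ for any fixed integer $p\ge1$. We match this ratio for all DAGs of bounded treewidth, for both makespan and total weighted completion time. The algorithm is randomized, and its running time is quasi-polynomial in $\mu$ and polynomial in the rest of the input. For rooted trees we give a randomized polynomial-time $O(\log m)$-approximation, and rule out $(\log m)^{1-\epsilon}$ under the first assumption. The log-squared hardness extends to precedence-constrained unit tasks on dedicated machines.
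\end{abstract}

\section{Introduction}
Data-parallel applications alternate between computation and communication. The flows of one communication stage form a \emph{coflow}~\cite{CS}, which is finished when its last flow is. A job with several stages is a DAG of coflows, and a coflow may start only after its predecessors have finished. The scheduler shares the network among such jobs so as to minimize their makespan or their total weighted completion time.

Shafiee and Ghaderi~\cite{SG} studied this problem on an $m\times m$ switch with at most $\mu$ coflows per job. Put $g(x)=\log x/\log\log x$. They obtained the ratio $O(\mu g(m))$ for general DAGs and $O(\sqrt\mu\,g(m)g(m\mu))$ for rooted trees. They also showed that the optimum for a DAG can exceed the load and critical-path lower bounds by a factor $\Omega(\sqrt\mu)$. Their work raises three questions. Is a logarithmic loss in $m$ needed? Must the ratio depend on $\mu$? Are DAGs really harder than trees, or only harder to analyze?

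Under standard complexity assumptions, we answer these questions for trees and for \emph{fork--join} jobs, in which parallel branches meet again at a common coflow. For trees the best ratio is $(\log m)^{1+o(1)}$, and $\mu$ need not enter. For fork--join jobs it is $\Theta(g(\mu)\log m)$, for quasi-polynomial-time algorithms and in the range of $m$ and $\mu$ specified below.

\subsection{Related Work}
Tian et al.~\cite{Tian} gave an $O(m)$-approximation for multi-stage jobs. After~\cite{SG}, Chen~\cite{Chen} obtained a ratio linear in the number of coflows on a longest path. For tasks on dedicated machines with forest precedences, Kumar et al.~\cite{KMPS} proved polylogarithmic ratios by extending the random delays of~\cite{LMR} to the paths of a tree. Our algorithm for trees follows that approach, with a decomposition whose depth depends only on $m$.

The problem contains \emph{Unique-Machine Precedence Scheduling} (UMPS) with $n$ unit tasks, introduced by Davies et al.~\cite{DKR}. To our knowledge, the strongest previous lower bound for either problem is that of Guruswami, Ren and Tang~\cite{GRT}. They show that every constant ratio is NP-hard, and that a ratio $(\log n)^{\gamma}$ is impossible for some constant $\gamma>0$ unless NP has deterministic quasi-polynomial-time algorithms. The $(\log n)^{1-\epsilon}$ hardness of job shops~\cite{MS} uses long operations that cannot be interrupted, so it does not carry over to flows.

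Several of our tools have precedents. Forcing too many tasks into a short time window is the soundness mechanism of~\cite{GRT}. Recursive composition combined with a critical branching process underlies the log-squared hardness of Group Steiner Tree~\cite{HK}, and a tight quasi-polynomial threshold of the form $\log^2/\log\log$ is known for Directed Steiner Tree~\cite{GLL}. Our algorithm for bounded treewidth adapts the linear program (LP) and the exponential-moment analysis of Guo et al.~\cite{Guo} and Dinitz, Kortsarz and Li~\cite{DKL}; see also~\cite{BLR}. Our lower bound for paths uses cliques and graph products, as in the hardness of vector scheduling~\cite{CK,San}. The main new ingredients are the fork--join reduction and its tail estimate, Lemma~\ref{lem:tail}.

\subsection{Main Contributions}
We use two hypotheses about bounded-error randomized algorithms for 3SAT on inputs of size $n$.
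\begin{itemize}[leftmargin=2.6em]
\item[(H1)] No such algorithm runs in time $2^{(\log n)^{O(1)}}$.
\item[(H2)] For some $\xi>0$, none runs in time $2^{O(n^{\xi})}$.
\end{itemize}
The randomized Exponential Time Hypothesis implies (H2), which implies (H1). Our results are as follows.
\begin{enumerate}[leftmargin=*,label=\arabic*.]
\item Under (H1), no quasi-polynomial-time algorithm has ratio $(\log m)^{2-\epsilon}$, even for one fork--join job. Under (H2), none has ratio $o(g(\mu)\log m)$, even when $\log m=\Theta(\log^p\mu)$ for a fixed integer $p\ge1$ (Theorem~\ref{thm:hard}). Under (H1), unit-length UMPS is likewise hard within $(\log n)^{2-\epsilon}$ (Corollary~\ref{cor:umps}).
\item For DAGs of treewidth at most $k$, we give a randomized $O(g(\mu)\log m)$-approximation for makespan and for total weighted completion time with release times. It runs in time $2^{O(k\log^3\mu)}$ times a polynomial in the input size (Theorems~\ref{thm:tw} and~\ref{thm:sum}). For fixed $k$ this is polynomial when $\log m=\Omega(\log^3\mu)$.
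\item For rooted trees, we give a randomized polynomial-time $O(\log m)$-approximation for both objectives. Under (H1), the ratio $(\log m)^{1-\epsilon}$ is impossible (Theorems~\ref{thm:tree}--\ref{thm:sum}).
\end{enumerate}
The lower bounds apply to general DAGs as well. We do not prove a matching upper bound for general DAGs.

\section{Model and Problem Statement}
\textit{Network Model:} The network is a non-blocking switch with $m\ge2$ senders and $m$ receivers. We call these its $2m$ \emph{ports}.

\textit{Job Model:} Each job $j\in\calN$ has a weight $w_j>0$, an integer release time $\rho_j\ge0$, and a DAG $G_j$ whose nodes are at most $\mu$ coflows. A coflow is a set of flows. A flow $f$ consists of an integer number $d_f$ of packets from one sender to one receiver. A coflow may be empty, but every job has at least one packet.

\textit{Scheduling Constraints:} Time is slotted, and each port handles at most one packet per slot. Job $j$ sends nothing before time $\rho_j$. If $G_j$ has a directed path from $c$ to $c'$, then $c$ \emph{precedes} $c'$, and every packet of $c$ must be sent in an earlier slot than every packet of $c'$.

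\textit{Optimization Objective:} Let $C_j$ be the last slot used by job $j$. We minimize either the makespan $\max_jC_j$ or $\sum_jw_jC_j$. An algorithm may be randomized. It has ratio $\alpha$ if it always returns a feasible schedule and its expected cost is at most $\alpha$ times the optimum. For one job the two objectives coincide, so a lower bound for one job applies to both.

Logarithms are natural unless a base is shown. We assume that the bound $\mu$ is at least $16$ and that the input size $s$ is at least $m$. Quasi-polynomial time means $2^{(\log s)^{O(1)}}$.

\section{Definitions and Preliminaries}
\subsection{Definitions}
\begin{definition}[Loads and Sizes]
The load of a set of packets on a port is the number of them that use the port. The effective size of the set is its largest load. We write $d_i^j$ for the load of job $j$ on port $i$, and $\Delta(\calJ)=\max_i\sum_{j\in\calJ}d_i^j$. The critical path size $T_j$ is the largest sum of effective sizes of coflows along a directed path of $G_j$.
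\end{definition}
Let $\OPT_j$ be the optimal makespan of job $j$ alone, released at time $0$. Clearly $T_j\le\OPT_j$.

\begin{definition}[Path and Rooted-Tree Jobs]
A job is a path job if $G_j$ is a directed path. It is a rooted-tree job if $G_j$ is a tree whose arcs all point away from a root (fan-out) or all point toward it (fan-in).
\end{definition}

\begin{definition}[Fork--Join Jobs]
A single node is a fork--join graph. Given fork--join graphs, we may compose them in series, by adding an arc from the sink of each to the source of the next. We may also compose them in parallel, by adding a fork node with arcs to all their sources and a join node with arcs from all their sinks. A job is a fork--join job if $G_j$ arises in this way.
\end{definition}
The treewidth of a DAG is that of its underlying undirected graph. Fork--join graphs are series--parallel, so they have treewidth at most $2$.

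\begin{definition}[Lanes]
Lane $i$ consists of sender $i$ and receiver $i+1$ modulo $m$. A lane is private if only one coflow uses it.
\end{definition}
Our hard instances have release times $0$ and use only unit flows on lanes. Their only capacity constraint is therefore one packet per lane and slot.

\subsection{An NP-Hard Gap Problem}
\begin{lemma}\label{lem:gap}
There is a constant $\delta\in(0,1)$ for which the following is NP-hard. Given a set $V$ of $N$ elements and a multiset $E$ of at most $2N$ triples that cover $V$, distinguish between two cases.

\emph{Yes:} some $\chi:V\to\{0,1,2\}$ takes three different values on every triple.

\emph{No:} for every $A\subseteq V$, at least $\delta|E|$ triples $e$ have $|e\cap A|\ne1$.
\end{lemma}
\begin{proof}
For some $\delta_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\delta_0$ fraction of the edges monochromatic~\cite{Pet}. Let $(U,F)$ be such a graph, without isolated vertices. Put $V=(U\cup F)\times\mathbb Z_3$. For each edge $f=uv$, add five triples: $\{u\}\times\mathbb Z_3$, $\{v\}\times\mathbb Z_3$, and $\{(u,a),(v,a),(f,a)\}$ for $a\in\mathbb Z_3$.

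Given a proper coloring $\phi$, let $\phi(f)$ be the color absent from the ends of $f$. Then $\chi(x,a)=\phi(x)+a \bmod 3$ is as required. Conversely, given $A$, color $u$ by $a$ if $A\cap(\{u\}\times\mathbb Z_3)=\{(u,a)\}$, and arbitrarily if there is no such $a$. For each monochromatic edge, one of its five triples has $|e\cap A|\neq1$. So we can take $\delta=\delta_0/5$.
\end{proof}
Let $\pi(v)$ be the number of triples containing $v$, divided by $3|E|$. Then $\sum_v\pi(v)=1$ and $\pi(v)\ge1/(6N)$. By taking disjoint copies we may assume that $N$ is large.

\subsection{Scheduling Without Dependencies}
A set of packets of effective size $D$ can be sent in $D$ slots. Such a schedule, given as polynomially many matchings with integer durations, can be found in polynomial time~\cite{LL}. As in~\cite{SG}, we call this Birkhoff--von Neumann procedure {\BNA}.

\section{Hardness of Makespan Minimization for a Fork--Join Job}
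\subsection{The Reduction}
Algorithm~\ref{alg:red} turns an instance $(V,E)$ into one job. It uses a constant $c_0=c_0(\delta)\in(0,1/100]$, fixed in Section~\ref{sec:pfhard}, and integers $h$ and $\lambda$. We require that $h$ exceed a constant depending on $\delta$, and that
\begin{equation}\label{eq:par}
h\log(Nh)\le\lambda\le e^{c_0h}.
\end{equation}
Put $K=\lfloor c_0h\lambda\rfloor$.

\begin{algorithm}[!h]
\caption{Constructing a Hard Fork--Join Job}\label{alg:red}
\begin{enumerate}[leftmargin=*,label=\arabic*.]
\item A block of level $0$, called a \emph{leaf}, is a path of $2K$ coflows. A block $B$ of level $\ell\ge1$ is a parallel composition of $N$ branches, one for each $v\in V$. Branch $v$ is a series composition of blocks $B(v,1),\dots,B(v,h)$ of level $\ell-1$, called children of $B$.
\item The job is one block of level $h$, called the \emph{root}. Let $\mu$ be its number of coflows. Give every coflow a unit flow on a private lane.
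\item Create $(\mu+1)\lceil e^{2\lambda}\rceil$ shared lanes, independently, by Steps 4 and 5.
\item In every block $B$ of positive level, choose $e_B\in E$ and $a_B\in\mathbb Z_3$ uniformly and independently. Block $B$ \emph{picks} its children $B(v,r)$ with $v\in e_B$ and $r\equiv a_B\pmod 3$. A block is \emph{reached from} $B$ if it is $B$ or is obtained from $B$ by a sequence of picks.
\item Give a unit flow on this lane to each coflow of each leaf reached from the root.
\end{enumerate}
\end{algorithm}

The idea is as follows. In the Yes case, we delay branch $v$ by the length of $\chi(v)$ children. Then no two picked children are active together. In the No case, the active child in each branch defines a coloring of $V$, and this coloring fails on many triples. A block therefore picks no active child with constant probability, although it picks one on average. The load of a lane then behaves like a critical branching process with $h$ generations, whose tail decays only like $e^{-x/h}$. Among $e^{\Theta(\lambda)}$ lanes, some lane has load of order $h\lambda$.

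\subsection{Inapproximability Results}
The following statements are proved in Section~\ref{sec:pfhard}.
\begin{theorem}\label{thm:hard}
Consider minimizing the makespan of one fork--join job with unit flows.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item Assume (H1). For every $\epsilon>0$, no quasi-polynomial-time algorithm has ratio $(\log m)^{2-\epsilon}$, even when $\log m=\Theta(\log\mu)$.
\item Assume (H2). For all integers $p,q\ge1$ there is $c>0$ such that no algorithm running in time $2^{O(\log^qs)}$ has ratio $c\,g(\mu)\log m$, even when $\log m=\Theta(\log^p\mu)$.
\end{enumerate}
\end{theorem}

In unit-length UMPS, each of $n$ unit tasks is assigned to a machine in advance, and the makespan is minimized subject to a precedence DAG. This is the case of one job in which each coflow is one unit flow on a lane.

\begin{corollary}\label{cor:umps}
For unit-length UMPS on fork--join graphs, no quasi-polynomial-time algorithm has ratio $(\log n)^{2-\epsilon}$ for any $\epsilon>0$, assuming (H1). None has ratio $o(\log^2n/\log\log n)$, assuming (H2).
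\end{corollary}

\section{Makespan Minimization for Jobs of Bounded Treewidth}
The bounds $\Delta$ and $T_j$ are too weak even for fork--join jobs. Take a series of $r$ parallel compositions, each with $r$ unit coflows that share a lane of their own. Then $\Delta+T_j=O(r)$, while the makespan is at least $r^2$. We therefore use an LP.

\subsection{A Linear Program for One Job}
Let $G_j$ have treewidth at most $k$, where $k\ge1$. Lemma~\ref{lem:sep} gives a rooted tree with at most $H=O(g(\mu))$ levels, and a partition of the coflows into sets $X_b$ indexed by its nodes $b$. Let $X_b^\uparrow$ be the union of these sets over $b$ and its ancestors. Each $X_b^\uparrow$ has $O(k\log^2\mu)$ coflows, and each arc of $G_j$ has both ends in some $X_b^\uparrow$.

For an integer $L\ge1$, put $\tau=\lceil L/\mu\rceil$ and $P=\lceil3L/\tau\rceil$. Then $P\le3\mu$ and $3L\le P\tau\le4L$. We work with $P$ \emph{cells}, each representing $\tau$ slots.

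A \emph{state} $u$ at node $b$ assigns integers $0\le t_c^-\le t_c^+\le P$ to each $c\in X_b^\uparrow$, such that $t_c^+\le t_{c'}^-$ for each arc $c\to c'$ within $X_b^\uparrow$. The \emph{window} of $c$ consists of cells $t_c^-+1,\dots,t_c^+$. We write $u'\succeq u$ if $u'$ is a state at $b$ or at a descendant of $b$ and agrees with $u$ on $X_b^\uparrow$.

The program $\mathrm{LP}(j,L)$ has a variable $x_u\ge0$ for each state. For $u$ at $b$, it also has a variable $z_{uft}\ge0$ for each flow $f$ of a coflow in $X_b$ and each cell $t$ in that coflow's window. Its constraints are
\begin{subequations}
\begin{align}
&\textstyle\sum_{u\text{ at the root}}x_u=1,\\
&\textstyle\sum_{u'\succeq u,\ u'\text{ at }b'}x_{u'}=x_u,\label{eq:child}\\
&\textstyle\sum_tz_{uft}=d_fx_u,\label{eq:flow}\\
&\textstyle\sum_{u'\succeq u}\sum_{f\text{ using }i}z_{u'ft}\le\tau x_u.\label{eq:cap}
\end{align}
\end{subequations}
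Here $u$ ranges over the states, $b'$ over the children of the node of $u$, $f$ in~\eqref{eq:flow} over the flows of the coflows in that node's set, $i$ over the ports, and $t$ over the cells. Constraint~\eqref{eq:cap} says that capacities hold in expectation even after conditioning on a state.

The LP is feasible whenever $L\ge\OPT_j$ (Lemma~\ref{lem:feas}). Define the \emph{horizon} $L_j$ as the least power of two such that $\mathrm{LP}(j,L)$ is feasible for all powers of two $L\ge L_j$. Then $L_j\le2\OPT_j$. To compute $L_j$, it suffices to test the powers of two up to the number of packets of $j$.

\subsection{{\DRM} (Decompose, Round and Merge)}
\begin{algorithm}[!h]
\caption{{\DRM} for Jobs of Bounded Treewidth}
Given a set $\calJ$ of released jobs and a power of two $L$ with $\Delta(\calJ)\le L$ and $L_j\le L$ for all $j\in\calJ$, perform Steps 1--3 independently for each job.
\begin{enumerate}[leftmargin=*,label=\arabic*.]
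\item Solve $\mathrm{LP}(j,L)$. Choose a root state $u$ with probability $x_u$. Having chosen $u$ at $b$, independently for each child $b'$ choose $u'\succeq u$ at $b'$ with probability $x_{u'}/x_u$.
\item For each chosen $u$ and each flow $f$ at its node, put $y_t=z_{uft}/x_u$ and assign $\lfloor y_t\rfloor$ packets to cell $t$. Assign each of the remaining (at most $P$) packets independently to a cell $t$, with probability proportional to $y_t-\lfloor y_t\rfloor$.
\item Delay the job by a number of cells chosen uniformly from $\{0,\dots,P-1\}$.
\item For $t=1,\dots,2P$ in order, use {\BNA} to send the packets of all jobs that are assigned to cell $t$.
\end{enumerate}
\end{algorithm}

To minimize the makespan, we wait for the last release time and call {\DRM} on $\calN$ with the least admissible $L$.

\subsection{Performance Guarantee of {\DRM}}
\begin{theorem}\label{thm:tw}
If all dependency graphs have treewidth at most $k$, then {\DRM} returns a feasible schedule of expected length $O(L\,g(\mu)\log m)$. This gives an $O(g(\mu)\log m)$-approximation for makespan in time $2^{O(k\log^3\mu)}s^{O(1)}$. The constant in the ratio does not depend on $k$.
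\end{theorem}
The proof is in Section~\ref{sec:pfdrm}.

\section{Makespan Minimization for Rooted-Tree Jobs}
\subsection{{\HPD} (Heavy-Path Delays)}
For a rooted-tree job, let the horizon $L_j$ instead be the least power of two that is at least $T_j$. Again $L_j\le2\OPT_j$. Algorithm~\ref{alg:hpd} treats fan-out trees. Fan-in trees are handled by reversing the arcs and then reversing the schedule. If both kinds occur, we schedule one kind after the other.

\begin{algorithm}[!h]
\caption{{\HPD} for Fan-Out Trees}\label{alg:hpd}
Given $\calJ$ and $L$ as in {\DRM}:
\begin{enumerate}[leftmargin=*,label=\arabic*.]
\item Let $W(c)$ be the sum of the effective sizes of $c$ and its descendants. Call $c$ \emph{large} if $W(c)>L$. Replace each maximal subtree without large coflows by a path, in topological order.
\item Partition the large coflows into paths by linking each to a large child with maximum $W$, if it has one.
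\item Put $R=\lceil L/\log_2(2m)\rceil$. Each path from Steps 1 and 2 waits for the parent of its first coflow, if any. It then waits an independent uniform time in $\{0,\dots,R-1\}$, and runs the {\BNA} schedules of its coflows back to back.
\item Superimpose these schedules. For each slot in order, use {\BNA} to send the packets placed in it.
\end{enumerate}
\end{algorithm}

\subsection{Performance Guarantee of {\HPD}}
\begin{theorem}\label{thm:tree}
For rooted-tree jobs, {\HPD} can be run in polynomial time and returns a feasible schedule of expected length $O(L\log m)$. This gives an $O(\log m)$-approximation for makespan.
\end{theorem}
\begin{theorem}\label{thm:path}
Assume (H1). For every $\epsilon>0$, no quasi-polynomial-time algorithm has ratio $(\log m)^{1-\epsilon}$ for the makespan of a set of path jobs, or of one rooted-tree job.
\end{theorem}
Both proofs are in Section~\ref{sec:pftree}.

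\section{Total Weighted Completion Time Minimization}
We reduce this objective to makespan by geometric grouping, as in~\cite{HSSW,SG}, with the horizon in place of the critical path. Minimize $\sum_jw_j\tilde C_j$ subject to $\tilde C_j\ge\max\{\rho_j,L_j/2\}$ for all $j$ and
\begin{equation}\label{eq:q}
\sum_{j\in\calJ}d_i^j\tilde C_j\ge\frac12\sum_{j\in\calJ}(d_i^j)^2+\frac12\Big(\sum_{j\in\calJ}d_i^j\Big)^2
\end{equation}
for all ports $i$ and all $\calJ\subseteq\calN$. These constraints can be separated in polynomial time~\cite{Que}, so the LP can be solved in polynomial time.

For $b\ge0$, let $\calJ_b=\{j:2^{b-1}<2\tilde C_j\le2^b\}$. We process the nonempty groups in increasing order. Group $b$ waits until time $2^b$ and until the previous group has finished. It is then scheduled by {\DRM} or {\HPD} with $L=2^b$.

\begin{theorem}\label{thm:sum}
For total weighted completion time with release times, this algorithm has ratio $O(g(\mu)\log m)$ and running time $2^{O(k\log^3\mu)}s^{O(1)}$ on jobs of treewidth at most $k$. On rooted-tree jobs it has ratio $O(\log m)$ and runs in polynomial time.
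\end{theorem}

\section{Discussion on Approximation Results}
Theorems~\ref{thm:hard}, \ref{thm:tw} and~\ref{thm:sum} give the following threshold.
\begin{corollary}
Assume (H2), and fix integers $k\ge2$ and $p\ge1$. On instances of treewidth at most $k$ with $\log m=\Theta(\log^p\mu)$, and for either objective, quasi-polynomial-time algorithms can achieve the ratio $O(g(\mu)\log m)$ but not $o(g(\mu)\log m)$. For $p\ge3$, the same is true of polynomial-time algorithms.
\end{corollary}
Some restriction on $m$ is necessary, since the $O(\mu)$ ratio of~\cite{Chen} is better when $m$ is very large. For unit-length UMPS of bounded treewidth, the corresponding quasi-polynomial threshold under (H2) is $\Theta(\log^2n/\log\log n)$.

The two bounds meet because they come from the same recursion. In the algorithm, one level of the decomposition increases an exponent $\theta$ by at most $O(\theta^2)$. In the reduction, one level of blocks increases it by at least $\Omega(\theta^2)$. Over $h$ levels, the critical value of $\theta$ is of order $1/h$ in both.

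\section{Proofs of Main Results}
\subsection{Proofs Related to Fork--Join Hardness}\label{sec:pfhard}
A leaf $\Lambda$ has an address $(v_1,r_1),\dots,(v_h,r_h)$, which lists the children taken on the way from the root. Put $\pi(\Lambda)=\prod_\ell\pi(v_\ell)$, so that $\sum_\Lambda\pi(\Lambda)=h^h$. A block $B$ picks $B(v,r)$ with probability exactly $\pi(v)$.

\begin{lemma}\label{lem:yes}
In the Yes case, for every outcome of Algorithm~\ref{alg:red}, the optimal makespan is at most $2e^4Kh^h$.
\end{lemma}
\begin{proof}
We schedule a block of level $\ell$ in $2K(h+4)^\ell$ slots. A leaf sends all flows of its $t$-th coflow in slot $t$. For $\ell\ge1$, divide the slots into equal frames numbered $0,\dots,h+3$. Send the fork in frame $0$ and the join in frame $h+3$. Schedule $B(v,r)$ recursively in frame $r+\chi(v)$. This respects precedence.

Fix a shared lane, and suppose that $B$ picks $B(v,r)$ and $B(v',r')$ in the same frame. Since $r\equiv r'\pmod3$, we get $\chi(v)=\chi(v')$. Both $v$ and $v'$ lie in $e_B$, so $v=v'$ and hence $r=r'$. By induction on the level, the lane carries at most one packet per slot. Finally, $(h+4)^h\le e^4h^h$.
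\end{proof}

We now fix the constants. Put $\eta=\delta/3$ and
\[
\psi(y)=\log\big(\eta+(1-\eta)e^{y/(1-\eta)}\big).
\]
This is the cumulant generating function of a nonconstant, nonnegative variable with mean $1$. So $\psi$ is convex and increasing, and $\psi(y)>y$ for $y>0$. The ratio $(\psi(y)-y)/\min\{y^2,y\}$ is continuous on $(0,\infty)$. It tends to $\eta/(2-2\eta)$ at $0$ and to $\eta/(1-\eta)$ at $\infty$. Hence there is $\kappa\in(0,1]$ such that
\begin{equation}\label{eq:psi}
\psi(y)\ge y+\kappa\min\{y^2,y\}\qquad(y\ge0).
\end{equation}
We take $c_0=\kappa/100$.

A \emph{snapshot} assigns a weight $\omega(\Lambda)\in\{0,\dots,K\}$ to each leaf, subject to one condition: for every block $B$ and every $v$, at most one of $B(v,1),\dots,B(v,h)$ contains a leaf of positive weight. Its \emph{mass} is $\sum_\Lambda\pi(\Lambda)\omega(\Lambda)$. A shared lane \emph{refutes} the snapshot if the leaves reached from the root have total weight greater than $K$.

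\begin{lemma}\label{lem:tail}
In the No case, a random shared lane refutes any fixed snapshot of mass at least $1$ with probability at least $e^{-2\lambda}$.
\end{lemma}
\begin{proof}
Let $Z_B$ be the total weight of the leaves reached from $B$. Each block $B$ is reached from the root with probability at least $(6N)^{-h}\ge e^{-\lambda}$, and this event is independent of $Z_B$. So it suffices to find one block with $\Prb(Z_B>K)\ge e^{-\lambda}$. Suppose that there is none. Put
\[
\theta=\frac{\lambda}{6K},\qquad F(B)=\log\E\, e^{\theta\min\{Z_B,K\}}.
\]
Then $0\le F(B)\le\lambda/6$. We will show that $F$ exceeds this bound at the root.

\emph{One level.} Let $B$ have positive level. For each $v$, choose $r(v)$ such that $B_v=B(v,r(v))$ contains all leaves of positive weight in branch $v$. Let $S$ be the set of $v$ for which $B_v$ is picked. Then
\[
|S|\le3,\qquad\Prb(v\in S)=\pi(v),\qquad Z_B=\sum_{v\in S}Z_{B_v}.
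\]
Apply the No condition to $A=\{v:r(v)\equiv0\pmod3\}$. With probability at least $\delta$ we have $|e_B\cap A|\ne1$, and then some residue modulo $3$ is not taken by $r(\cdot)$ on $e_B$. If $a_B$ is that residue, $S$ is empty. Hence $\Prb(S=\emptyset)\ge\eta$.

For every outcome,
\[
e^{\theta\sum_{v\in S}\min\{Z_{B_v},K\}}\le e^{\theta\min\{Z_B,K\}}+e^{3\theta K}\mathbf 1_{\{Z_B>K\}}.
\]
Indeed, if $Z_B\le K$ the first two exponents are equal, and otherwise we use $|S|\le3$. The set $S$ and the variables $Z_{B_v}$ are mutually independent. With $Y=\sum_{v\in S}F(B_v)$ and $\varepsilon=e^{-\lambda/2}$, taking expectations gives
\[
\E\, e^Y\le e^{F(B)}+\varepsilon\le e^{F(B)+\varepsilon}.
\]
The variable $Y$ vanishes on an event of probability exactly $\eta$, if we allow an auxiliary coin toss. Jensen's inequality on the complement of this event gives $\E\, e^Y\ge e^{\psi(\E Y)}$. Therefore
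\begin{equation}\label{eq:step}
F(B)\ge\psi\Big(\sum_v\pi(v)F(B_v)\Big)-\varepsilon.
\end{equation}

\emph{All levels.} Walk down from the root, moving from $B$ to $B_v$ with probability $\pi(v)$. Let $f_\ell$ be the expected value of $F$ at the block of level $\ell$ on this walk. The walk ends at each leaf $\Lambda$ of positive weight with probability $\pi(\Lambda)$, and $F(\Lambda)=\theta\omega(\Lambda)$. Since the mass is at least $1$,
\[
f_0\ge\theta\ge\theta_*:=1/(6c_0h).
\]
By~\eqref{eq:step} and convexity, $f_{\ell+1}\ge\psi(f_\ell)-\varepsilon$. As $h$ is large and $\lambda\ge h$, we have $\theta_*\le1$ and $\varepsilon\le\kappa\theta_*^2/2$. Induction using~\eqref{eq:psi} now shows that $f_\ell\ge\theta_*$ and
\[
f_{\ell+1}\ge f_\ell+\tfrac\kappa2\min\{f_\ell^2,f_\ell\}.
\]
If $f_\ell<1$, this implies $1/f_{\ell+1}\le1/f_\ell-\kappa/4$. So the sequence reaches $1$ within $4/(\kappa\theta_*)=0.24h$ steps. After that, each step multiplies it by at least $1+\kappa/2\ge e^{\kappa/3}$. Thus $f_h\ge e^{\kappa h/4}>\lambda$ by~\eqref{eq:par}. But $f_h$ is the value of $F$ at the root, a contradiction.
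\end{proof}

\begin{lemma}\label{lem:no}
In the No case, with probability at least $2/3$, every feasible schedule has makespan at least $K^2h^h/4$.
\end{lemma}
\begin{proof}
Each leaf has $2K$ coflows and $K+1$ possible weights, so there are at most $2^\mu$ snapshots. By Lemma~\ref{lem:tail}, a snapshot of mass at least $1$ escapes all shared lanes with probability at most $e^{-\mu-1}$. So with probability at least $2/3$, all such snapshots are refuted. Assume that this happens.

Take a feasible schedule of makespan $C$, and cut time into $\lceil C/K\rceil$ intervals of $K$ slots. For an interval $I$, define $\omega_I$ as follows. If the leaf $\Lambda$ sends a packet before $I$, let $\omega_I(\Lambda)$ be the number of its coflows that are sent entirely within $I$. Otherwise let $\omega_I(\Lambda)=0$.

The coflows of a leaf are nonempty and use disjoint slots, so $\omega_I\le K$. A leaf of positive weight sends packets both before $I$ and during $I$. Hence it cannot precede another leaf of positive weight, and $\omega_I$ is a snapshot. No lane refutes $\omega_I$, because a lane carries at most $K$ packets during $I$. So $\omega_I$ has mass less than $1$.

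Give each coflow of each leaf $\Lambda$ the value $\pi(\Lambda)$. The total value is $2Kh^h$. We bound it by splitting these coflows into three classes.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Coflows sent entirely within the interval in which their leaf starts. There are at most $K$ per leaf, so their value is at most $Kh^h$.
\item Coflows sent entirely within a later interval. Their value is the sum of the masses of the $\omega_I$, which is at most $\lceil C/K\rceil$.
\item Coflows with packets on both sides of a boundary between intervals. For fixed $(v_1,\dots,v_h)$, the coflows of the corresponding leaves are totally ordered by precedence, so at most one of them crosses a given boundary. Each boundary thus accounts for value at most $\sum_{v_1,\dots,v_h}\prod_\ell\pi(v_\ell)=1$.
\end{enumerate}
It follows that $Kh^h\le2\lceil C/K\rceil\le2C/K+2$. Since $Kh^h\ge4$, the lemma follows.
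\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The bounds in Lemmas~\ref{lem:yes} and~\ref{lem:no} differ by a factor $K/(8e^4)>K/450$. Suppose that an algorithm has ratio at most $K/1350$ on our instances. Run it, and answer Yes if its makespan is less than $K^2h^h/4$. By Markov's inequality and Lemma~\ref{lem:no}, the answer is correct with probability at least $2/3$ in both cases.

We have $(Nh)^h\le\mu\le4K(Nh)^h$, and $\log K=O(h)$ by~\eqref{eq:par}. Hence
\[
\log\mu=\Theta(h\log(Nh)),\qquad\log m=\Theta(\lambda),
\]
and the construction takes time $2^{O(\lambda)}$. Both choices of parameters below satisfy~\eqref{eq:par} for large $N$.

(a) Assume $\epsilon\le1$. Take $h=\lceil(\log N)^{2/\epsilon}\rceil$ and $\lambda=\lceil h\log(Nh)\rceil$. Then $\log m=O(h^{1+\epsilon/2})$ and $K=\Omega(h^2)$, so $(\log m)^{2-\epsilon}=o(K)$. The whole procedure takes time quasi-polynomial in $N$, contradicting (H1).

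(b) For a constant $\zeta\in(0,1)$, take $h=\lceil N^\zeta\rceil$ and $\lambda=\lceil h\log(Nh)\rceil^p$. Then $\log m=\Theta(\log^p\mu)$. Since $\log\log\mu\ge\zeta\log N$, we have $g(\mu)=O(h/\zeta)$, and so $K=\Omega(\zeta\,g(\mu)\log m)$. For small enough $c$, the ratio $c\,g(\mu)\log m$ is therefore at most $K/1350$. The procedure takes time $2^{O(\lambda^q)}\le2^{O(N^{2pq\zeta})}$. As $N$ is polynomial in the size of the 3SAT instance, a small enough $\zeta$ contradicts (H2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:umps}]
Use the instances above, with $p=1$ in part (b), and regard lanes as machines. Replace each coflow of a leaf by a parallel composition of its unit flows, whose fork and join are unit tasks on new machines. The result is a fork--join graph with $\mu\le n\le\mu(m+2)$ tasks, so $\log n=\Theta(\log m)=\Theta(\log\mu)$. Tripling every slot turns a schedule of the old instance into one of the new. Deleting the added tasks does the converse. So the gap shrinks by a factor of at most $3$.
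\end{proof}

\subsection{Proofs Related to {\DRM}}\label{sec:pfdrm}
\begin{lemma}\label{lem:sep}
The tree and the sets $X_b$ used in $\mathrm{LP}(j,L)$ exist and can be found in time $2^{O(k\log^3\mu)}$.
\end{lemma}
\begin{proof}
Put $D=\lceil\log\mu\rceil$. A graph with $\nu$ vertices and treewidth at most $k$ has a set of at most $(k+1)D$ vertices whose removal leaves components of at most $\nu/D$ vertices. To see this, root a tree decomposition. Repeatedly take a deepest bag whose subtree contains more than $\nu/D$ undiscarded vertices, add this bag to the set, and discard the vertices of the subtree. There are fewer than $D$ rounds.

Find such a set by exhaustive search, make it the set of the root, and recurse on the components. There are at most $H=1+\lfloor\log\mu/\log D\rfloor=O(g(\mu))$ levels, and $|X_b^\uparrow|\le(k+1)DH$. The ends of an arc stay in one component until one of them is removed, so they lie in a common $X_b^\uparrow$.
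\end{proof}

\begin{lemma}\label{lem:feas}
If $L\ge\OPT_j$, then $\mathrm{LP}(j,L)$ is feasible.
\end{lemma}
\begin{proof}
Take an optimal schedule of job $j$ alone. An empty coflow starts and finishes when its last predecessor finishes, or at time $0$ if it has none. There are at most $2\mu$ start and finish times. Insert idle slots so that each gap between consecutive such times has length divisible by $\tau$. This adds at most $2\mu(\tau-1)\le2L$ slots. The schedule now fits in $P$ cells, and each coflow has a window made of whole cells.

Set $x_u=1$ for the states that agree with these windows, and let $z_{uft}$ count the packets of $f$ in cell $t$ for these states. Set all other variables to $0$. A port handles at most $\tau$ packets per cell, so all constraints hold.
\end{proof}

For $r=0,\dots,H+1$, put $\theta_r=1/(H+2-r)$. Say that a nonnegative random variable $Y$ has \emph{order $r$} if $\E\, e^{\theta_0Y}\le e^{\theta_r\E Y}$. Constants have order $0$, and order $r$ implies every higher order. A sum of independent variables of order $r$ has order $r$.

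\begin{lemma}\label{lem:mix}
Let $r\le H$. If $Y$ is a mixture of variables that have order $r$ and mean at most $1$, then $Y$ has order $r+1$.
\end{lemma}
\begin{proof}
Let $y\in[0,1]$ be the mean of the randomly chosen component. By convexity,
\[
\E\, e^{\theta_0Y}\le\E\, e^{\theta_ry}\le1+(e^{\theta_r}-1)\E Y\le e^{\theta_{r+1}\E Y},
\]
where we used $e^{\theta_r}-1\le\theta_r/(1-\theta_r)=\theta_{r+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
By~\eqref{eq:flow}, every packet is assigned to a cell in the window of its coflow. Every arc lies within some $X_b^\uparrow$, so the chosen windows respect all precedences. Cells are processed in order, so the schedule is feasible.

Fix a port $i$, and measure its load in units of $\tau$ packets. Consider one job and one cell $t$ before the delay. For a state $u$ at $b$ with $x_u>0$, let $Y_u$ be the load from the coflows at $b$ and its descendants, conditioned on $u$ being chosen. A state $u'\succeq u$ is then chosen with probability $x_{u'}/x_u$, and Step 2 preserves expectations. So $\E Y_u\le1$ by~\eqref{eq:cap}.

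We claim that $Y_u$ has order $r$ if the subtree of $b$ has $r$ levels. It is a sum of independent terms of three kinds. The packets that Step 2 assigns deterministically at $b$ contribute a constant. Each other packet at $b$ contributes a mixture of $0$ and $1/\tau$, which has order $1$. Each child of $b$ contributes a mixture of variables $Y_{u'}$, which has order $r$ by induction and Lemma~\ref{lem:mix}. This proves the claim.

Now fix a cell $t$ after the delays. The load of job $j$ is a mixture, over its delay and its root state, of variables of order $H$ and mean at most $1$. It therefore has order $H+1$. Its mean is at most $d_i^j/(\tau P)$ because the delay is uniform. Jobs are independent, so the total load $Y_{it}$ has order $H+1$ and mean at most $\Delta(\calJ)/(3L)\le1$. Thus $\E\, e^{Y_{it}/(H+2)}\le e$. Summing over the $2m$ ports and applying Jensen's inequality,
\[
\E\max_iY_{it}\le(H+2)(1+\log(2m)).
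\]
Cell $t$ takes $\tau\max_iY_{it}$ slots. Since $2P\tau\le8L$, the expected length is at most $8L(H+2)(1+\log(2m))$.

The optimal makespan is at least $\Delta(\calN)$, $\max_j\OPT_j$ and $\max_j\rho_j$. So the least admissible $L$ is at most twice the optimum, which gives the ratio. Each node has at most $(P+1)^{2(k+1)DH}=2^{O(k\log^3\mu)}$ states, which gives the running time.
\end{proof}

\subsection{Proofs Related to Rooted Trees}\label{sec:pftree}
\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Step 1 only adds precedence constraints, and Steps 3 and 4 respect all of them. The effective sizes of all coflows sum to at most $2m\Delta(\calJ)\le2mL$. If a large coflow starts a new path and has a parent, its value of $W$ is at most half that of the parent. A route from a root to a leaf therefore meets at most $\log_2(2m)+2$ paths, including a final path from Step 1. The effective sizes along the route sum to at most $T_j+L\le2L$. So the superimposed schedule has length at most
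\[
2L+(\log_2(2m)+2)(R-1)\le5L.
\]

Fix a port $i$ and a slot $t$, and let $X_{it}$ be the number of paths that use $i$ in slot $t$. Reveal the delays from the roots downward. Given the earlier delays, a path with load $d$ on port $i$ uses it in slot $t$ with probability at most $d/R$. Hence
\[
\E\, e^{X_{it}}\le e^{(e-1)\Delta(\calJ)/R}\le e^{(e-1)\log_2(2m)}.
\]
As before, $\E\max_iX_{it}=O(\log m)$. Step 4 thus gives expected length $O(L\log m)$, and the ratio follows as in Theorem~\ref{thm:tw}.

To run Step 4 in polynomial time, cut the superimposed schedule wherever some coflow starts, finishes or changes its matching, as in~\cite{SG}. There are polynomially many pieces. The demand is the same in all slots of a piece, so one call to {\BNA} sends the whole piece in the same total time. No coflow starts or finishes inside a piece, so precedence is preserved.
\end{proof}

For Theorem~\ref{thm:path}, call two distinct words of $V^\ell$ \emph{adjacent} if, at the first position where they differ, their letters lie in a common triple. Extend $\pi$ to words by multiplication, and put $\phi(A)=3^\ell\pi(A)$ for $A\subseteq V^\ell$.

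\begin{lemma}\label{lem:clique}
Let $\beta=1+\delta/10$. In the No case, every $A\subseteq V^\ell$ contains a clique of size at least $\beta^\ell\sqrt{\phi(A)}$.
\end{lemma}
\begin{proof}
We use induction on $\ell$. The cases $\ell=0$ and $A=\emptyset$ are trivial. Put $A_v=\{x:vx\in A\}$ and $u_v=\sqrt{\phi(A_v)/\phi(A)}$. For a uniformly random triple $e$, we have $\E\sum_{v\in e}u_v^2=1$. Cliques in the three sets $A_v$, $v\in e$, combine into one clique of $A$. So it suffices to find a triple with $\sum_{v\in e}u_v\ge\beta$.

Suppose that there is none. Since $\beta\le1.1$, no triple has two elements with $u_v>0.6$. By the No condition, at least a $\delta$ fraction of the triples then have no such element. For these, $\sum_{v\in e}u_v^2\le0.6\beta\le0.66$. For all others, the sum is at most $\beta^2\le1+0.21\delta$. The average is at most $0.66\delta+(1-\delta)(1+0.21\delta)<1$, a contradiction.
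\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Assume $\epsilon\le1$. In this proof, put $K=\lceil(\log N)^{2/\epsilon}\rceil$, $\ell=\lceil\log_\beta(K+1)\rceil$ and $Q=3^\ell$. For each $x\in V^\ell$, create a path job of $Q$ coflows, each with a unit flow on a private lane. For each $r\in\{1,\dots,Q\}$ and each clique of $K+1$ words, create a lane that carries a unit flow of the $r$-th coflow of each of these jobs. The instance has size $2^{O(K\ell\log N)}$, which is quasi-polynomial in $N$. Also $(\log m)^{1-\epsilon}=o(K)$.

In the Yes case, read $\chi(x_1),\dots,\chi(x_\ell)$ as a ternary number $\chi(x)<Q$. Adjacent words get different numbers. Sending the $r$-th coflow of job $x$ in slot $r+\chi(x)$ gives makespan less than $2Q$.

In the No case, cut a schedule of makespan $C$ into intervals of $K$ slots. Give each coflow of job $x$ the value $\pi(x)$, for a total of $Q$. Fix an interval and an index $r$. The words whose $r$-th coflow is sent entirely within the interval contain no clique of size $K+1$. By Lemma~\ref{lem:clique}, their $\pi$-measure is less than $1/Q$. So each interval contains value less than $1$. Each boundary is crossed by value at most $1$. Hence $Q\le2\lceil C/K\rceil$, and $C\ge KQ/6$.

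The gap is at least $K/12$, and we conclude as in Theorem~\ref{thm:hard}. Adding a common first coflow, with one private unit flow, turns the paths into one rooted tree and increases the optimum by $1$.
\end{proof}

\subsection{Proof Related to Weighted Completion Time}
\begin{proof}[Proof of Theorem~\ref{thm:sum}]
In any feasible schedule, $C_j\ge\rho_j$ and $C_j\ge\OPT_j\ge L_j/2$. Also, $C_j$ is at least the total load on port $i$ of the jobs that finish no later than $j$, which yields~\eqref{eq:q}. So the LP value is at most the optimum.

Since $2\tilde C_j\ge L_j\ge1$, every job lies in a group. For $j\in\calJ_b$ we have $L_j\le2^b$ and $\rho_j\le2^b$. Applying~\eqref{eq:q} to $\calJ_b$ gives $\Delta(\calJ_b)\le2^b$. So every call is admissible. By Theorems~\ref{thm:tw} and~\ref{thm:tree}, group $b$ has expected length at most $\alpha2^b$, where $\alpha$ is $O(g(\mu)\log m)$ or $O(\log m)$, respectively. For $j\in\calJ_b$,
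\[
\E\, C_j\le2^b+\alpha\sum_{b'\le b}2^{b'}\le4(2\alpha+1)\tilde C_j.
\]
Multiplying by $w_j$ and summing gives the ratio. There are at most $|\calN|$ calls, which gives the running time.
\end{proof}

\section{Conclusion}
Letting parallel branches rejoin changes the approximability of coflow scheduling. Rooted trees admit the ratio $O(\log m)$, while under (H1) fork--join jobs do not admit $(\log m)^{2-\epsilon}$. Under (H2), and for $\log m=\Theta(\log^p\mu)$, we determined the best quasi-polynomial-time ratio for bounded treewidth up to a constant factor.

We have not settled whether this ratio can be attained in polynomial time when $\mu$ and $m$ are polynomially related, or whether it can be attained for unrestricted DAGs. It would also be interesting to derandomize the fork--join reduction.

\end{document}
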